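# Monitoring Paths with Linear Counting Sketches: The Exact Asymptotic Minimax Error and a Threshold at Load ln 2

Claude

*Autonomous unpublished manuscript*

**Abstract.** The number of devices that pass $k$ stationary sensors can be estimated without storing addresses. Each sensor hashes its readings into a Linear Counting sketch of $m$ bits, and the sketches are combined by inclusion-exclusion. Kamp et al. bounded the asymptotic variance of this estimator for $k=2$. Assuming a fully random hash function, we determine its exact worst case for every $k\ge2$ and all sensor loads. If each sensor reads at most $tm$ devices, then for fixed $k$ and $m\to\infty$ the worst-case mean squared error is asymptotic to $m(e^t-1)^2$ for $t\le\ln2$, and to $m(e^t-1)^k$ for $t\ge\ln2$. No estimator that sees only these $k$ sketches has a smaller leading constant. If instead all sensors together read $Tm$ devices, $T\ge1$, the worst asymptotic variance over all path lengths is of order $me^{4T}/T$. We also give error bounds for finite $m$.

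## 1 Introduction

Traffic planning and event monitoring need to know how many people visit a given sequence of locations. Bluetooth and similar scanners can answer this question, but storing the addresses they read makes individuals traceable. Kamp et al. [12] therefore proposed to keep only a Linear Counting sketch [20] at each sensor. Hash collisions provide a form of anonymity, which grows with the load, i.e., the number of devices per sketch position.

Their main result [12, Prop. 3] concerns two sensors: asymptotically, the variance of the intersection estimator is at most that of the count estimator for the union. For longer paths they define the corresponding estimator and observe experimentally that its accuracy deteriorates. This leaves open how fast the error can grow with the path length, and whether another estimator would avoid the growth.

We answer both questions for fully random hashing. Let $k\ge2$ sensors have loads $t_1\le\dots\le t_k$, and define

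$$\Psi(t_1,\dots,t_k)=(e^{t_1}-1)(e^{t_k}-1)\prod_{1<i<k}\max\{1,\;e^{t_i}-1\}.\tag{1}$$

We show that $m\Psi$ is exactly the largest asymptotic variance over all ways in which the readings can overlap (Theorem 3). For fixed $k$ and $m\to\infty$, it is also the minimax squared error over all functions of the $k$ sketches (Theorem 5). Thus, on a path with at least two sensors, a further sensor whose load lies between the extreme ones costs nothing if its sketch is at most half full in expectation, i.e., if $t_i\le\ln2$. Otherwise it multiplies the worst-case variance by $e^{t_i}-1$.

We also treat the parametrization of [12] by the load $T$ of the whole population. Here the bound by the union variance fails already for three sensors. Over all path lengths, the correct order is $me^{4T}/T$ for $T\ge1$ (Proposition 4). For $T\le1/2$ we obtain an unbiased estimator with variance at most $m/4+18$, for every $m$ and every $k$.

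Section 2 reviews earlier work and section 3 fixes the model. Section 4 contains the results and their proofs. Section 5 draws the consequences for privacy, and section 6 discusses limitations.

## 2 Related Work

Linear Counting and its variance are due to Whang et al. [20]. The closest work to ours is [12]. Its proof shows that the asymptotic covariance of two count estimates equals the variance for the intersection of the two sets. This gives the exact variance for $k=2$, and it leads to our formula (2). Our extremal result is new for $k\ge3$, where (2) is an alternating sum of $4^k$ terms.

Intersections of two Bloom filters are analyzed by Papapetrou et al. [15] and Besta et al. [2]. Bitmap estimators for three or more locations are developed by Zhou et al. [21] and Sun et al. [17], and a differentially private variant by Alaggan et al. [1]. To our knowledge, none of these works determines the worst-case error as a function of the path length. For other sketch types, Ting [19] and Ertl [10] give improved intersection estimators, and Pagh et al. [14] prove space bounds for many sets. Sampling sketches [7] can be intersected directly, but they retain hashed identifiers, which the present application seeks to avoid.

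Several of our tools have earlier sources. The harmonic count estimator below is the martingale estimator of Cohen [6] and Ting [18], applied to a bitmap. Recovering Poisson intensities from superpositions is known as decompounding [5], and our function $f$ plays the role of the inverse convolution used there. A threshold at erasure probability $1/2$ is known in lossy population recovery [9, 16]. There, the erasures are independent and the functional is linear. Here, collisions hide zeros with unknown correlations between sensors. Our proof handles these by a resampling step reminiscent of Moser and Tardos [13]. Inequality (6) is due to Björner and Kalai [3], and the lower bound adapts the van Trees argument [11].

## 3 Application Scenario

A path consists of $k\ge2$ sensors, each with its own measurement interval. Sensor $i\in[k]=\{1,\dots,k\}$ reads a fixed finite set of addresses $A_i$. The **flow** to be estimated is $n_*=|A_1\cap\dots\cap A_k|$.

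All sensors share a hash function $h$ with independent uniform values in $[m]$. The **sketch** of a set $A$ is the indicator vector of $h(A)$, and $u(A)$ is its number of zeros. The sketch of $A_I=\bigcup_{i\in I}A_i$ is the bitwise OR of the individual sketches. An estimator sees the $k$ sketches, but neither the addresses nor $h$.

The **pattern** of a device is the nonempty set $J\subseteq[k]$ of sensors that read it. Let $m\lambda_J$ be the number of devices with pattern $J$. We call $\lambda=(\lambda_J)$ the **load vector**, and also allow arbitrary nonnegative real entries. The **sensor loads**, the **flow load** and the **global load** are

$$t_i=\sum_{J\ni i}\lambda_J,\qquad \theta=\lambda_{[k]},\qquad T=\sum_J\lambda_J .$$

For $I,I'\subseteq[k]$, let $\lambda(I)$ be the total load of the patterns that meet $I$, and $\lambda(I,I')$ that of the patterns that meet both $I$ and $I'$. Then $\lambda(I,I')=|A_I\cap A_{I'}|/m=\lambda(I)+\lambda(I')-\lambda(I\cup I')$.

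## 4 Linear Counting on Paths

We first reduce the error of the path estimator to a function $V(\lambda)$. We then maximize $V$ under each of the two load constraints, and finally show that no estimator improves on it.

### 4.1 From Sketches to Path Estimates

The usual count estimate $m\ln(m/u)$ is infinite for a full sketch. With the harmonic numbers $H_j$, $H_0=0$, we instead use $\widehat n(A)=m(H_m-H_{u(A)})$. The **path estimator** is

$$\widetilde n=\sum_{\emptyset\ne I\subseteq[k]}(-1)^{|I|+1}\,\widehat n(A_I).$$

Write $\varphi(x)=e^x-1-x$, and define

$$V(\lambda)=\sum_{I,I'\subseteq[k]}(-1)^{|I|+|I'|}\varphi(\lambda(I,I')),\qquad G(\lambda)=\sum_{I,I'\subseteq[k]}(-1)^{|I|+|I'|}e^{\lambda(I,I')}.\tag{2}$$

For patterns $J_1,\dots,J_r$, let

$$\chi(J_1,\dots,J_r)=\sum_{I\subseteq[k]}(-1)^{|I|}\prod_{a=1}^r\mathbf 1[I\cap J_a\ne\emptyset]=\sum_{S\subseteq[r]}(-1)^{|S|}\,\mathbf 1\Big[\bigcup_{a\in S}J_a=[k]\Big].\tag{3}$$

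The second form follows by expanding $\prod_a(1-\mathbf 1[I\cap J_a=\emptyset])$ and summing over $I$. If the last indicator in (3) is one, we say that $S$ **covers** the path.

**Proposition 1.** *We have $V=G-\theta$ and*

$$V=\sum_{r\ge2}\frac1{r!}\sum_{J_1,\dots,J_r}\chi(J_1,\dots,J_r)^2\,\lambda_{J_1}\cdots\lambda_{J_r},\tag{4}$$

$$G=\sum_{\mathcal F}\chi(\mathcal F)^2\prod_{J\in\mathcal F}(e^{\lambda_J}-1),\tag{5}$$

*where $\mathcal F$ ranges over all sets of patterns. Moreover, for $r\ge1$,*

$$|\chi(J_1,\dots,J_r)|\le\beta_r:=\binom{r-1}{\lfloor (r-1)/2\rfloor}\le\frac{2^{r-1}}{\sqrt r}.\tag{6}$$

*Proof.* By (3),

$$\sum_{I,I'}(-1)^{|I|+|I'|}\lambda(I,I')^r=\sum_{J_1,\dots,J_r}\chi(J_1,\dots,J_r)^2\lambda_{J_1}\cdots\lambda_{J_r}.$$

This is $0$ for $r=0$ and $\theta$ for $r=1$, which gives (4) and $V=G-\theta$. For (5), expand $e^{\lambda(I,I')}=\prod_J\big(1+(e^{\lambda_J}-1)\mathbf 1[J\text{ meets }I\text{ and }I']\big)$.

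For (6), pair each $S\subseteq[r-1]$ with $S\cup\{r\}$. The pair cancels unless $S\cup\{r\}$ covers and $S$ does not. The subsets of $[r-1]$ can be partitioned into $\beta_r$ chains in which consecutive sets differ by one element [4]. In each chain, the sets $S$ that do not cancel form a segment with alternating signs. Each chain therefore contributes at most $1$ in absolute value. The last inequality is the standard bound on central binomial coefficients. □

The next statement shows that $mV$ is the mean squared error up to an additive term that does not grow with $m$.

**Proposition 2.** *There is an absolute constant $C$ such that, for all $m$, $k$ and readings:*

*(a) $\big|\mathbb E(\widetilde n-n_*)^2-mV(\lambda)\big|\le C\,4^ke^{5T}$.*

*(b) If $T\le1/2$, then $\widetilde n$ is unbiased and its variance is at most $mV(\lambda)+18$.*

*(c) Replacing $\widehat n$ by $m\ln(m/\max\{u,1\})$ changes the root mean squared error of $\widetilde n$ by at most $3\cdot2^ke^T$.*

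By (c), our asymptotic results also hold for the logarithmic estimator of [12], once it is given this finite value on full sketches.

*Proof.* Let $n=Tm$, and let $U_j$ be the number of zeros after inserting $j\le n$ distinct addresses. For $l\ge1$ put

$$b_l(u)=\frac{(l-1)!}{(u+1)\cdots(u+l)}=\int_0^1x^{l-1}(1-x)^u\,dx .$$

For $u\ge1$ we have $u\,b_l(u-1)=(u+l)b_l(u)$, so $\mathbb E[b_l(U_{j+1})\mid U_j=u]=(1+l/m)b_l(u)$. For $u=0$ the value does not change. Hence

$$\mathbb E\,b_l(U_j)\le(1+l/m)^j\,b_l(m),\quad\text{with equality if } j\le m.\tag{7}$$

Taking $l=3$ gives $\mathbb P(U_j=0)\le\pi:=6e^{3T}/m^3$.

Let $\xi(A)=\widehat n(A)-|A|$, so that $\widetilde n-n_*=\sum_{I\ne\emptyset}(-1)^{|I|+1}\xi(A_I)$. Note that $|\xi|\le M:=m^2+n$ and $Mn\pi=O(e^{5T})$. Inserting a new address into a sketch with $u\ge1$ zeros raises $\widehat n$ by $m/u$ with probability $u/m$. The increment of $\xi$ thus has mean $0$ and variance $m/u-1$. For $u=0$ it equals $-1$. In particular, $|\mathbb E\xi(A)|\le n\pi$.

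(a) Let $A,B$ be two of the unions $A_I$, and let $D=A\cap B$. Given the hash values on $D$, the errors $\xi(A)$ and $\xi(B)$ are independent. Their conditional means are $\xi(D)-d_A$ and $\xi(D)-d_B$, where $d_A,d_B\in[0,n]$ have expectation at most $n\pi$. Therefore

$$|\mathbb E\,\xi(A)\xi(B)-\mathbb E\,\xi(D)^2|\le3Mn\pi.\tag{8}$$

The insertion after step $j$ changes $\mathbb E\xi^2$ by $\mathbb E[m/U_j-1;\,U_j\ge1]+O(M\pi)$. For $u\ge1$ we have $0\le1/u-b_1(u)\le3b_2(u)$, and $\mathbb Eb_2(U_j)\le e^{2T}/m^2$ by (7). Moreover,

$$\mathbb Eb_1(U_{j+1})=(1+1/m)\,\mathbb Eb_1(U_j)-\mathbb P(U_j=0)/m,$$

so $\mathbb Eb_1(U_j)=(1+1/m)^j/(m+1)+O(\pi e^T)$. The change in $\mathbb E\xi^2$ is consequently

$$\tfrac{m}{m+1}(1+1/m)^j-1+O\big(e^{2T}/m+m\pi e^T+M\pi\big).$$

Summing over $j<|D|$ gives $\mathbb E\xi(D)^2=m\varphi(|D|/m)+O(e^{5T})$. Now use (8) and sum over the pairs $I,I'$.

(b) No sketch can become full. Hence $\mathbb E\xi(A)=0$ and $\mathbb E\xi(A)\xi(B)=v(|A\cap B|)$ exactly, where $v(d)=\sum_{j<d}\mathbb E[m/U_j-1]$. The integral form of $b_l$ gives $\sum_lb_l(u)=1/u$. With (7) we obtain

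$$v(d)=\sum_{l\ge1}w_l\sum_{r\ge2}\binom dr\Big(\frac lm\Big)^r,\qquad w_l=\frac{m^2b_l(m)}{l}=\frac{(m/l)^2}{\binom{m+l}{l}}.$$

The number $\binom{|A_I\cap A_{I'}|}{r}$ counts the sets $R$ of $r$ devices whose patterns all meet $I$ and $I'$. Writing $\chi(R)$ for $\chi$ of these patterns, we get

$$\mathbb V(\widetilde n)=\sum_{l\ge1}w_l\sum_{r\ge2}(l/m)^r\sum_{|R|=r}\chi(R)^2 .$$

Since $w_1\le m$, the term $l=1$ is at most $mV$ by (4). Since $\chi(R)^2\le4^{r-1}$, the other terms sum to at most $\frac14\sum_{l\ge2}(m/l)^2a_l$, where $a_l=(1+4l/m)^n/\binom{m+l}{l}$. From $n\le m/2$ and $\ln(1+z)\ge2z/(2+z)$ it follows that

$$\ln\frac{a_{l+1}}{a_l}\le\frac{4n}{m+4l}-\ln\Big(1+\frac m{l+1}\Big)\le\frac{2m}{m+4l}-\frac{2m}{m+2l+2}\le0 .$$

As $m^2a_2\le2e^4$, these terms contribute at most $\frac12e^4\sum_{l\ge2}l^{-2}<18$.

(c) The two count estimates differ by at most $2m/(u+1)$. We have $(u+1)^{-2}\le2b_2(u)$, so by (7) this difference has $L^2$-norm at most $3e^T$. Apply the triangle inequality to the $2^k-1$ terms. □

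### 4.2 Bounded Sensor Loads

We come to the main result. Note that $\Psi$ in (1) is nondecreasing in each argument.

**Theorem 3.** *Let $k\ge2$ and $0\le\theta\le t_1\le\dots\le t_k$. Among all load vectors with sensor loads $t_1,\dots,t_k$ and flow load $\theta$,*

$$\max V(\lambda)=\varphi(\theta)+e^\theta\,\Psi(t_1-\theta,\dots,t_k-\theta).$$

*If only the sensor loads are prescribed, the maximum is $\Psi(t_1,\dots,t_k)$.*

The idea is to write $G$ as a second moment at a single sketch position. A zero at sensor $i$ can then be exchanged for a one at the price of a factor $e^{t_i}-1$.

*Proof.* **Step 1: removing the flow.** Let $\lambda'$ be $\lambda$ with $\lambda_{[k]}$ set to zero. For nonempty $I,I'$ we have $\lambda(I,I')=\theta+\lambda'(I,I')$, and

$$\varphi(\theta+x)=e^\theta\varphi(x)+(e^\theta-1)x+\varphi(\theta).$$

Sum this with the signs $(-1)^{|I|+|I'|}$ over nonempty $I,I'$. The signs sum to $1$, and the linear terms sum to a multiple of $\lambda'_{[k]}=0$. Hence $V(\lambda)=e^\theta V(\lambda')+\varphi(\theta)$.

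For the first claim it thus suffices to treat $\theta=0$, where $V=G$. If $t_1=0$, adding or removing sensor $1$ does not change $\lambda(I,I')$, so $G=0=\Psi$. From now on assume $t_1>0$, and put $\rho_i=e^{t_i}-1$.

**Step 2: a single position.** Let $\omega=(\omega_J)$ be independent Poisson variables with means $\lambda_J$. Let $E_i$ be the event that $\omega_J>0$ for some $J\ni i$, and let $Z(\omega)$ be the set of sensors $i$ for which $E_i$ fails. Then

$$\mathbb P(I\subseteq Z)=e^{-\lambda(I)},\qquad \mathbb P(E_i^c)=\frac1{1+\rho_i},\qquad \mathbb P(E_i)=\rho_i\,\mathbb P(E_i^c).$$

Define

$$f(Z)=\sum_{I\subseteq Z}(-1)^{|I|}e^{\lambda(I)},\qquad F(\omega)=f(Z(\omega))^2 .$$

We have $f(\emptyset)=1$ and $\mathbb Ef=0$. The identity for $\lambda(I,I')$ in section 3 gives $\mathbb EF=G$. These three facts hold for every $\theta$.

Fix a set $Z$ and a sensor $i\in Z$. Let $\eta$ be a Poisson configuration that uses only the patterns containing $i$, with the same means. Then

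$$\mathbb Ef(Z\cap Z(\eta))=\sum_{I\subseteq Z}(-1)^{|I|}e^{\lambda(I)-\lambda(\{i\},I)}=0 .$$

Indeed, the exponent is the load of the patterns that meet $I$ and avoid $i$, and it is unchanged when $i$ is added to or removed from $I$. Separating the event $\eta=0$ yields

$$f(Z)=-\rho_i\,\mathbb E\big[f(Z\cap Z(\eta))\mid\eta\ne0\big].\tag{9}$$

**Step 3: turning zeros into ones.** Let $\omega^{-i}$ be $\omega$ with all coordinates $J\ni i$ set to zero. It is independent of $E_i$, and it equals $\omega$ on $E_i^c$. Applying (9) to $Z(\omega^{-i})$ and using Jensen's inequality gives

$$F(\omega^{-i})\le\rho_i^2\,\mathbb E[F(\omega)\mid\omega^{-i},E_i].$$

So for every bounded $g\ge0$,

$$\mathbb E[gF;E_i^c]=\mathbb P(E_i^c)\,\mathbb E[g(\omega^{-i})F(\omega^{-i})]\le\rho_i\,\mathbb E[g(\omega^{-i})F(\omega);E_i].\tag{10}$$

Define weights $g_0=1$ and

$$g_i(\omega)=\mathbf 1_{E_i}(\omega)\,\big(g_{i-1}(\omega)+\rho_i\,g_{i-1}(\omega^{-i})\big).$$

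By induction, $g_i$ is nonnegative, nondecreasing in $\omega$, and zero outside $E_1\cap\dots\cap E_i$. By (10), $\mathbb E[g_{i-1}F]\le\mathbb E[g_iF]$. Since $F=1$ wherever $g_k\ne0$,

$$G\le\mathbb E[g_1F]\le\dots\le\mathbb E[g_kF]=\mathbb Eg_k.\tag{11}$$

It remains to track the mass of the weights. We have

$$\mathbb Eg_i=\mathbb E[g_{i-1};E_i]+\rho_i\mathbb P(E_i)\,\mathbb Eg_{i-1}(\omega^{-i})=\mathbb Eg_{i-1}+(\rho_i^2-1)\,\mathbb E[g_{i-1};E_i^c].$$

By monotonicity,

$$\mathbb E[g_{i-1};E_i^c]=\frac{\mathbb Eg_{i-1}(\omega^{-i})}{1+\rho_i}\le\frac{\mathbb Eg_{i-1}}{1+\rho_i}.$$

Hence $\mathbb Eg_i\le\max\{1,\rho_i\}\,\mathbb Eg_{i-1}$, and $\mathbb Eg_1=\rho_1$. It follows that $G\le\rho_1\prod_{i\ge2}\max\{1,\rho_i\}$. If $\rho_k\ge1$, this bound equals $\Psi$.

**Step 4: all loads below $\ln2$.** Suppose that $\rho_k<1$, so $\Psi=\rho_1\rho_k$. In (9), the set $Z\cap Z(\eta)$ is strictly smaller than $Z$. By induction, $|f(Z)|\le\rho_k$ for all $Z\ne\emptyset$.

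We claim that $\mathbb P(Z\ne\emptyset\mid E_1)\ge e^{-t_k}$. Order the patterns that contain sensor $1$, and condition on $J$ being the first of them with $\omega_J>0$. As $\theta=0$, some sensor $j$ lies outside $J$. The conditioning sets some coordinates containing $j$ to zero and leaves the others independent with their original laws. Thus $j\in Z$ has conditional probability at least $e^{-t_j}\ge e^{-t_k}$, which proves the claim.

The first inequality in (11) now gives

$$G\le\rho_1\,\mathbb E[F\mid E_1]\le\rho_1\Big(1-\frac{1-\rho_k^2}{1+\rho_k}\Big)=\rho_1\rho_k .$$

**Step 5: the bound is attained.** Let $S=\{1,k\}\cup\{i:\rho_i>1\}$. Assign loads as follows:

- load $t_1$ to the pattern $J_0=\{1\}\cup([k]\setminus S)$;
- load $t_i$ to $\{i\}$ for $i\in S\setminus\{1\}$;
- load $t_i-t_1$ to $\{i\}$ for $i\notin S$.

The sensor loads are as prescribed, and $\theta=0$ because $k\notin J_0$. The patterns in the first two items partition $[k]$, so this family has $\chi=\pm1$. By (5), $G\ge\prod_{i\in S}\rho_i=\Psi$. This proves the first claim.

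**Step 6: maximizing over $\theta$.** Return to general $\theta$, and let $P=\prod_{1<i<k}\max\{1,e^{t_i}-1\}\ge1$. The maximum in the first claim is at most $P\,q(\theta)$, where

$$q(\theta)=\varphi(\theta)+e^{t_1+t_k-\theta}-e^{t_1}-e^{t_k}+e^\theta .$$

The function $q$ is convex, and $q(t_1)=\varphi(t_1)\le(e^{t_1}-1)^2\le q(0)$. Hence $Pq(\theta)\le Pq(0)=\Psi$ on $[0,t_1]$, and the value $\Psi$ is attained at $\theta=0$. □

For a common bound $t$ on the sensor loads, the theorem gives

$$\max V=\begin{cases}(e^t-1)^2,&t\le\ln2,\\[2pt](e^t-1)^k,&t\ge\ln2.\end{cases}\tag{12}$$

For $k$ disjoint readings of load $\ln2$, the count estimator for the union has asymptotic variance $m(2^k-1-k\ln2)$. The path estimator uses that very count as one of its terms, yet its asymptotic variance is only $m$.

The path length may also grow slowly with $m$. If $t\le\ln2$, then $T\le k\ln2$, and the remainder in Proposition 2(a) is at most $C\,2^{7k}$. Hence the mean squared error is at most $m(e^t-1)^2+Cm^{7/8}$ whenever $k\le\frac18\log_2m$.

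### 4.3 Bounded Global Load

In our notation, the result of [12] reads $V\le\varphi(T)$ for $k=2$. It does not extend to $k=3$. Give load $T/3$ to each of the three patterns of size two, and let $y=e^{T/3}-1$. Then (5) gives $V=3y^2+4y^3$, whereas $\varphi(T)=y^3+3y^2+3y-T$. So $V>\varphi(T)$ for $y\ge1$. Nevertheless, a bound in terms of $T$ alone holds for all path lengths.

**Proposition 4.** *For every $k\ge2$ and every load vector with global load $T>0$,*

$$V(\lambda)\le\sum_{r\ge2}\beta_r^2\,\frac{T^r}{r!}\le\frac{e^{4T}}{8T}.$$

*Conversely, there is an absolute constant $c>0$ such that for every $T\ge1$, some $k$ and some load vector with global load $T$ satisfy $V(\lambda)\ge c\,e^{4T}/T$.*

*Proof.* The first inequality follows from (4) and (6). For the second, use $\beta_r^2\le4^{r-1}/r\le4^r/(2(r+1))$.

For the converse, let $s=\lfloor2T\rfloor$ and $N>s$. Take $N$ groups of devices, each of load $T/N$. For every $s$-subset of the groups, take one sensor that reads exactly the groups outside this subset. A collection of groups covers the path if and only if it has more than $s$ members. For $r$ distinct groups, (3) therefore gives

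$$|\chi|=\Big|\sum_{j>s}(-1)^j\binom rj\Big|=\binom{r-1}{s}.$$

Since $\theta=0$, equation (5) yields

$$V=\sum_{r>s}\binom Nr\binom{r-1}s^2(e^{T/N}-1)^r,\qquad\text{so}\qquad\liminf_{N\to\infty}V\ge\sum_{r>s}\binom{r-1}s^2\frac{T^r}{r!}.$$

For $4T\le r\le4T+2\sqrt T$, Stirling's formula gives $\binom{r-1}s^2\ge c_14^r/T$. This range has probability at least $c_2$ under the Poisson law with mean $4T$. Here $c_1,c_2>0$ are absolute, and the claim follows with $c=c_1c_2/2$. □

At $T=1/2$, the terms $r=2,\dots,6$ of the series sum to less than $0.244$. The ratio of consecutive terms is at most $2/(r+1)$, so the whole series is below $1/4$. Together with Proposition 2(b), this gives a guarantee without any limit: *if $T\le1/2$, then $\widetilde n$ is unbiased with variance at most $m/4+18$, for all $m$ and $k$.*

### 4.4 Optimality of the Estimator

The exponential growth in (12) is a property of the sketches themselves. No other way of evaluating them avoids it.

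**Theorem 5.** *Fix $k\ge2$, and let $\delta_m$ range over arbitrary functions of the $k$ sketches of length $m$.*

*(a) Let $\lambda^\circ$ have only positive entries, and let $\mathcal O$ be a bounded neighborhood of it. With the supremum taken over readings whose load vector lies in $\mathcal O$,*

$$\liminf_{m\to\infty}\frac1m\inf_{\delta_m}\sup\mathbb E(\delta_m-n_*)^2\ge V(\lambda^\circ).$$

*(b) For $0<t_1\le\dots\le t_k$,*

$$\lim_{m\to\infty}\frac1m\inf_{\delta_m}\ \sup_{|A_i|\le t_im\ (i\in[k])}\mathbb E(\delta_m-n_*)^2=\Psi(t_1,\dots,t_k),$$

*and $\widetilde n$ attains this limit.*

*Proof.* (a) We bound the supremum from below by a Bayes risk. Given $\lambda$, draw the number of devices of each pattern $J$ independently from the Poisson law with mean $m\lambda_J$. The sets $Z_1,\dots,Z_m$ of sensors showing a zero at each position are then independent copies of the set $Z$ from Step 2. Denote its law by $\mu_\lambda$, and let $p=\mu_\lambda(\emptyset)$ and $b=\theta/p$.

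The number of devices of pattern $[k]$ at a position is Poisson with mean $\theta$, and it vanishes unless $Z=\emptyset$. Let $Y$ be the number of positions with $Z=\emptyset$. Given the sketches, the now random flow $N_*$ has conditional mean $bY$. Its expected conditional variance is $m(\theta+\theta^2-\theta^2/p)$. Hence

$$\mathbb E_\lambda(\delta_m-N_*)^2=\mathbb E_\lambda(\delta_m-bY)^2+m(\theta+\theta^2-\theta^2/p).\tag{13}$$

At $\lambda^\circ$, define $\psi(Z)=f(Z)-\theta\,(\mathbf 1[Z=\emptyset]/p-1)$. The three facts from Step 2 give $\mathbb E\psi=0$ and $\mathbb E\psi^2=G-2\theta+\theta^2/p-\theta^2$. Thus

$$\mathbb E\psi^2+(\theta+\theta^2-\theta^2/p)=V(\lambda^\circ).\tag{14}$$

For small $|s|$, the measure $\mu_s=(1+s\psi)\mu_{\lambda^\circ}$ is a probability distribution with full support. By Möbius inversion, the linear map $\lambda\mapsto(\lambda(I))_{I\ne\emptyset}$ is invertible. The equations $e^{-\lambda(I)}=\mu_s(I\subseteq Z)$ therefore define a smooth curve $\lambda(s)$ of positive load vectors with $\lambda(0)=\lambda^\circ$ and $\mu_{\lambda(s)}=\mu_s$.

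Along this curve, $\theta(s)=\sum_I(-1)^{|I|}\ln\mu_s(I\subseteq Z)$. Differentiating gives $\theta'(0)=\mathbb E[f\psi]$, and clearly $p'(0)=\mathbb E[\psi;Z=\emptyset]$. So at $s=0$,

$$p\,b'=\theta'-\theta p'/p=\mathbb E[\psi(\psi-\theta)]=\mathbb E\psi^2 .$$

The Fisher information $\mathcal I(s)$ of $\mu_s$ also satisfies $\mathcal I(0)=\mathbb E\psi^2$.

Draw $s$ from the density $\nu(s)=\varepsilon^{-1}\cos^2(\pi_0s/2\varepsilon)$ on $[-\varepsilon,\varepsilon]$, where $\pi_0=3.14\ldots$ is the circle constant. It vanishes at the endpoints and has finite Fisher information $\mathcal I_\nu$. Let $L=\partial_s\ln\big(\nu(s)\prod_a\mu_s(Z_a)\big)$. Integration by parts in $s$ gives

$$\mathbb E[(\delta_m-bY)L]=\mathbb E[b'Y]=m\,\mathbb E[pb'],$$

and $\mathbb EL^2=m\,\mathbb E\mathcal I(s)+\mathcal I_\nu$. By the Cauchy–Schwarz inequality,

$$\mathbb E(\delta_m-bY)^2\ge\frac{m^2(\mathbb E[pb'])^2}{m\,\mathbb E\mathcal I(s)+\mathcal I_\nu}.$$

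Insert this into (13), divide by $m$, and let first $m\to\infty$ and then $\varepsilon\to0$. By (14), the resulting lower bound on the Bayes risk tends to $V(\lambda^\circ)$. If $\mathbb E\psi^2=0$, the second term in (13) already suffices.

To return to fixed readings, clip $\delta_m$ to $[0,m\sup_{\mathcal O}\theta]$. This does not increase its risk on $\mathcal O$. For small $\varepsilon$, the realized load vector leaves $\mathcal O$ with probability exponentially small in $m$. By Cauchy–Schwarz, this event contributes $o(1)$ to the Bayes risk. The Bayes risk is thus at most the supremum in (a) plus $o(1)$.

(b) The upper bound follows from Proposition 2(a), Theorem 3 and the monotonicity of $\Psi$. For the lower bound, approximate the maximizer from Step 5 by positive load vectors whose sensor loads are strictly below $t_1,\dots,t_k$. Then apply (a) and the continuity of $V$. □

## 5 Privacy Analysis

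Kamp et al. [12] measure anonymity by the expected number of devices that share a sketch position. For a single sensor, this is its load. Our results give the asymptotic worst-case price of that notion of anonymity. The table lists the minimax constant (12), rounded, when every sensor has load at most $t$.

| $t$ | $k=2$ | $k=3$ | $k=5$ | $k=10$ |
|---|---|---|---|---|
| $0.5$ | 0.42 | 0.42 | 0.42 | 0.42 |
| $\ln2$ | 1 | 1 | 1 | 1 |
| $1$ | 2.95 | 5.07 | 15.0 | 224 |
| $2$ | 40.8 | 261 | $1.06\cdot10^4$ | $1.13\cdot10^8$ |
| $5$ | $2.17\cdot10^4$ | $3.20\cdot10^6$ | $6.96\cdot10^{10}$ | $4.85\cdot10^{21}$ |

Any anonymity level $t\ge1$ lies above the threshold. If every sensor must reach such a level on its own, the worst-case error is exponential in the path length. If only the global load is fixed, Proposition 4 shows that the asymptotic variance stays bounded in $k$.

The remedy proposed in [12] is to average $r$ estimates obtained with independent hash functions. The bias of $\widetilde n$ is at most $2^kn\pi$, in the notation of the proof of Proposition 2. For fixed $r$, $k$ and loads, the average therefore has mean squared error $mV/r+O(1)$. Above the threshold, $r$ must grow by a factor $e^t-1$ per additional sensor to keep the worst-case leading term of this average constant. Theorem 5 covers one sketch per sensor only, and we make no claim about the privacy of releasing several.

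## 6 Discussion

We have extended the two-sensor variance bound for Linear Counting to an exact worst-case formula for all path lengths and sensor loads. For fixed path length, the formula is also the asymptotic minimax error among all estimators based on these sketches. It separates a regime in which the path length has no effect from one in which it has an exponential effect, and the boundary is the half-full sketch.

All results assume fully random hashing and concern absolute error. The relative error can still increase along a path, because the flow itself may shrink. For finite $m$, the guarantee below the threshold covers $k\le\frac18\log_2m$, and arbitrary $k$ only when the global load is at most $1/2$. Whether some estimator achieves squared error $O(m)$ for arbitrary $k$ under a small constant bound on the sensor loads remains open. It would also be useful to reach the optimal error without evaluating $2^k-1$ unions.
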